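# Characterizing Pareto-Stationarity Fronts in Tabular Multi-Objective Reinforcement Learning with Two Discount Factors: A Universality Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent algorithms for multi-objective reinforcement learning (MORL) give each objective its own discount factor and aim to explore the Pareto-stationarity front (PSF). We determine which sets are PSFs of finite Markov decision processes with real rewards and tabular softmax policies, for any number of objectives and any two distinct discount values. Apart from a degenerate case in which every policy is Pareto-stationary, they are exactly the finite unions of bounded semialgebraic $C^1$ manifolds having nonnegative normals that put uniformly positive weight on both discount values. With more discount values, we characterize the part of the PSF whose multipliers are bounded away from zero. We also determine the smooth local shapes of the true Pareto front of stationary policies. For pairwise distinct discount factors, a smooth hypersurface germ with positive normal occurs if and only if it is semialgebraic. Finally, for two objectives with fixed distinct rational discount factors, deciding whether the softmax PSF is nonempty is $\exists\mathbb R$-complete, and computing a weighted-Chebyshev stationary policy to high precision is CLS-complete.

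## I. Introduction

The objectives of a sequential decision problem often live on different time scales. A recommender system may value clicks over the next few interactions and retention over many sessions, while serving both with one policy. MORL models this through the vector objective

$$\max_\pi\ \mathbf J(\pi)=(J^1(\pi),\dots,J^M(\pi)),\qquad J^i(\pi)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma_i^t\,r^i(s_t,a_t)\Big],$$

where $\pi$ is stationary and the discount factors $\gamma_i$ may differ.

The undominated values of $\mathbf J$ form the Pareto front (PF). Gradient methods instead seek Pareto-stationary policies, whose values form the PSF. Hairi et al. [1] set the goal of characterizing the PSF in this model, and proposed a weighted-Chebyshev (WC) actor-critic method to explore it. Their guarantee concerns the stationarity of each run. It leaves a basic question open: *what can the set being explored look like?*

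With a common discount factor, the attainable values form a convex polytope. We show that different discount factors remove nearly all geometric structure. Our results concern finite models with tabular policies.

1. **The PSF.** For softmax policies and any two discount values, we give a necessary and sufficient condition for a set to be the entire PSF of a nondegenerate model (Corollary 5). With two objectives, these sets are the finite unions of points and bounded semialgebraic arcs whose slopes stay in a compact subset of $(-\infty,0)$. For every nonconstant discount vector, we characterize the part of the PSF with multipliers bounded below (Theorem 4).
2. **The PF.** For pairwise distinct discount factors, every smooth semialgebraic hypersurface with positive normal is locally a Pareto front. For two objectives and ergodic dynamics, we characterize all $C^1$ germs. Exactly one further restriction appears, a one-sided curvature bound (Theorem 6).
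3. **Computation.** For two objectives with fixed distinct rational discount factors, nonemptiness of the softmax PSF is $\exists\mathbb R$-complete, and high-precision WC-stationarity is CLS-complete (Theorem 7).

The realizations are exact, and the discount factors are prescribed in advance and may be arbitrarily close.

The approach has three parts. (i) Random delays let objectives with different discount factors compute independently chosen circuits in the same policy variables. (ii) Some policy variables act as Lagrange multipliers, which force algebraic equations at every stationary point. (iii) The arithmetic-geometric mean inequality turns such equations into exact penalties, which control Pareto optimality.

**Main Challenges:** A tabular parameter acts at only one state, so it cannot be copied or squared directly. Each objective alone has no spurious interior stationary points, so all complexity must arise between objectives. The weights balancing the objectives change along a curved front, and the construction must stay exact as they do. Finally, prescribing the entire PSF requires excluding every unwanted stationary value, for every weight vector.

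## II. Related Work

Multi-gradient descent [2] underlies the actor-critic methods of [3] and [1], which allow objective-specific discounting. Chebyshev scalarization for MORL is studied in [4]. Under a common discount factor, the convex polyhedral geometry of the attainable set is well understood [5]–[7].

Multiple discount factors were studied by Feinberg and Shwartz [8] and by Chatterjee, Forejt and Wojtczak [9], who showed that memory can help. Optimizing over stationary policies is NP-hard [10], [11]. The reduction of Bahmani et al. [11] uses short and long paths to the same state, and our delays build on that idea. To our knowledge, no earlier work characterizes the possible fronts.

The closest results in spirit are universality theorems for Nash equilibria [12], [13]. Algebraic hardness is also known for parametric Markov models [14], where a parameter may be reused at many states. The necessary condition on normals is classical in the theory of Pareto critical sets [15]; our contribution is its converse. One step of our proof uses the exact augmented Lagrangian of Di Pillo and Grippo [16].

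## III. MORL Problem Formulation

**1) Multi-Objective Markov Decision Process (MOMDP):** An MOMDP has finite state and action sets, a transition kernel, an initial distribution, real rewards $r^i$, and discount factors $\gamma_i\in(0,1)$ for $i\in[M]$. Adding constants makes the rewards nonnegative and only translates the fronts. Action sets may depend on the state; duplicating actions changes no front.

A *class* is a maximal set of objectives with the same discount factor. For $\lambda$ in the probability simplex $\Delta_M$ and a class $I$, write $\lambda(I)=\sum_{i\in I}\lambda_i$. Let $\Pi$ be the polytope of randomized stationary policies. Its relative interior $\Pi^\circ$ is the set of tabular softmax policies.

An MOMDP is *ergodic* if every $\pi\in\Pi$ induces an irreducible aperiodic chain. All MOMDPs that we construct are ergodic, so they satisfy Assumption 1 of [1].

**2) Learning Objective and Pareto Solution Concepts:**

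**Definition 1 (Pareto Front).** The PF consists of the points $y\in\mathbf J(\Pi)$ for which no other $y'\in\mathbf J(\Pi)$ satisfies $y'\ge y$.

**Definition 2 (Pareto-Stationarity Front).** A policy $\pi\in\Pi^\circ$ is Pareto-stationary with multiplier $\lambda\in\Delta_M$ if it is a critical point of $\lambda^\top\mathbf J$ on $\Pi^\circ$. For $\Lambda\subseteq\Delta_M$, let $\mathrm{PSF}_\Lambda$ be the set of values of such policies with $\lambda\in\Lambda$. Put $\mathrm{PSF}=\mathrm{PSF}_{\Delta_M}$.

The softmax map is a submersion onto $\Pi^\circ$. By Gordan's alternative, Definition 2 is therefore the definition in [1] for tabular softmax policies. Boundary policies count toward the PF but not toward this PSF.

**Definition 3 (Degeneracy).** An MOMDP is *degenerate* if $\lambda^\top\mathbf J$ is constant for some $\lambda\in\Delta_M$ supported on one class. Every softmax policy is then Pareto-stationary.

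**Definition 4 (WC-Stationarity).** Given positive weights $p_i$ and upper bounds $J^i_{\rm ub}$, put $f_i=p_i(J^i_{\rm ub}-J^i)$. A policy $\pi\in\Pi$ is $\epsilon$-WC-stationary if

$$\max_i\big[f_i(\pi)+\nabla f_i(\pi)^\top(\pi'-\pi)\big]\ge\max_if_i(\pi)-\epsilon\qquad\text{for all }\pi'\in\Pi.$$

## IV. Universal MOMDPs: Design and Theoretical Results

We first collect the tools, then describe the construction and state the results. Proofs are in the Appendix.

### A. Preliminaries

**1) Policy Gradients:** Let $d^\pi_g(s)=\sum_tg^t\Pr_\pi(s_t=s)$, and let $\mathrm{Adv}^i_\pi$ be the advantage function of objective $i$.

**Lemma 1** (see [17]). *For $\pi,\pi'\in\Pi$,*

$$J^i(\pi')-J^i(\pi)=\sum_{s,a}d^{\pi'}_{\gamma_i}(s)\,\pi'(a|s)\,\mathrm{Adv}^i_\pi(s,a).$$

*Replacing $d^{\pi'}$ by $d^\pi$ gives the derivative of $J^i$ at $\pi$ in direction $\pi'-\pi$.*

In particular, with a common discount factor, either the PSF is empty or the MOMDP is degenerate.

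**2) Semialgebraic Sets:** A set is semialgebraic if it is a finite Boolean combination of real polynomial inequalities. A function is semialgebraic if its graph is. We use the following standard facts [18], [19]. First-order definable sets are semialgebraic. Semialgebraic surjections have semialgebraic sections. For each finite $k$, a semialgebraic map is $C^k$ on each piece of a finite partition of its domain into semialgebraic $C^k$ submanifolds.

Call a polynomial system *regular* if its real zero set is a smooth submanifold whose normal spaces are spanned by the gradients of the equations. Components may have different dimensions. "Smooth" always means $C^\infty$.

**Lemma 2** (classical).

1. *Every compact semialgebraic set is a coordinate projection of the compact zero set of a regular quadratic system.*
2. *Let $P$ be a smooth semialgebraic germ at $0$. There is a quadratic system $q(m,v)=0$, with $q(0)=0$ and $\partial_vq(0)$ invertible, whose local solution satisfies $v_1(m)=P(m)-P(0)$.*
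3. *If $\psi$ is continuous and semialgebraic on $[0,t_0)$, then $u\mapsto\psi(u^{2k})$ is smooth near $0$ for some integer $k\ge1$.*

For part 1, write the set as a finite union of sets $\{f_1\ge0,\dots,f_k\ge0\}$ [18, Theorem 2.7.2]. Each is a projection of the compact algebraic set $\{f_j=t_j^2\text{ for all }j\}$. Resolve singularities [20], repeat on the singular loci, and take a disjoint union of the graphs of the resulting maps. Part 2 is the Artin–Mazur theorem [18, Section 8.4]. In both parts, adding coordinates for monomials makes the equations quadratic. Part 3 is Puiseux's theorem.

### B. The Circuit Framework

**Step 1) Circuits and Signals:** A *circuit* in variables $z\in\mathbb R^n$, with parameter $\xi\in\Delta_k$, is a linear system

$$u=b(\xi)+A(z\odot u).$$

Here $\odot$ is the Hadamard product, $b$ is linear, and no entry of $b$ vanishes on $\Delta_k$. The *signals* of the circuit are the functions $c_0(\xi)+c^\top(z\odot u)$ with $c_0$ linear. They form a vector space containing the constants. For $R\ge1$, the circuit is *$R$-bounded* if $|A_{jl}|\le R$ and $1/R\le|b_j(\xi)|\le R$ throughout.

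Let $F$ be a signal that is nonzero at $z=0$ for all $\xi$, and let $x,x'$ be new variables. We use three rules.

- **(R1)** Appending the equation $u_x=F$ makes $xF$ a signal. We say that $x$ is added *with input $F$*.
- **(R2)** Appending instead $u_x=F-xu_x$ makes $F/(1+x)$ a signal. Appending $u_x=u_{x'}=F-xu_x+x'u_{x'}$ makes $F/(1+x-x')$ a signal.
- **(R3)** If $k=1$ and $f=c^\top(z\odot u)$, replacing $A$ by $A-\kappa bc^\top$ gives a circuit with signal $f/(1+\kappa f)$.

Unused variables are added with input $1$.

**Step 2) Realizing Circuits by Delays:** One MOMDP can run a different circuit for each class.

**Lemma 3 (Realization).** *For each discount vector $\gamma$ there is $c_\gamma\in(0,1/4)$ with the following property. Assign to each class an $R$-bounded circuit in the same $(\xi,z)\in\Delta_k\times\mathbb R^n$. Assign to each objective $i$ a signal $F^i$ of its class's circuit. For every $0<\eta\le c_\gamma/(nR^3)$, there is an ergodic MOMDP with discount vector $\gamma$ and an affine identification*

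$$\Pi\cong\Delta_k\times[-\eta,\eta]^n$$

*under which $J^i=F^i$ for all $i$. For fixed rational $\gamma$ and rational data, it can be built in polynomial time.*

### C. Theoretical Results

**Theorem 4 (Pareto-Stationarity Fronts).** *Fix a discount vector with at least two classes, and choose two of them, $I_1$ and $I_2$. Let $\Lambda\subseteq\Delta_M$ be nonempty, compact and semialgebraic, with $\lambda(I_1),\lambda(I_2)>0$ for all $\lambda\in\Lambda$. For $\mathcal F\subseteq\mathbb R^M$, the following are equivalent.*

1. *$\mathcal F=\mathrm{PSF}_\Lambda$ for some MOMDP with this discount vector.*
2. *$\mathcal F$ is a finite union of bounded semialgebraic $C^1$ submanifolds, each having at every point a normal vector in $\Lambda$.*
3. *$\mathcal F=\mathrm{PSF}_\Lambda=\mathrm{PSF}$ for some ergodic MOMDP with this discount vector.*

The choice $\Lambda=\{\lambda:\min_i\lambda_i\ge\delta\}$, with $0<\delta\le1/M$, is allowed for every nonconstant discount vector. With two discount values, the multipliers need not be restricted in advance.

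**Corollary 5.** *Fix a discount vector with exactly two classes $I_1,I_2$. A set is the PSF of a nondegenerate MOMDP with this discount vector if and only if it satisfies condition 2 for $\Lambda=\{\lambda:\lambda(I_1),\lambda(I_2)\ge\delta\}$ and some $\delta\in(0,1/2]$.*

For $M=2$, the PSFs of nondegenerate models are thus the finite unions of points and graphs of semialgebraic $C^1$ functions on bounded open intervals, with derivatives in a compact subset of $(-\infty,0)$. The arcs may cross, branch, or dominate one another. Taking $\Lambda$ to be a single point in Theorem 4 shows that one multiplier can produce any finite set of stationary values, including arbitrarily long dominance chains.

We next turn to Pareto optimality. Let $\varphi$ be defined near $y^0\in\mathbb R^{M-1}$. We say that $\varphi$ *occurs* if the PF of some ergodic MOMDP with the given discount vector coincides with the graph of $\varphi$ near $(y^0,\varphi(y^0))$.

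**Theorem 6 (Local Pareto Fronts).** *Fix $M\ge2$ pairwise distinct discount factors.*

1. *A smooth $\varphi$ with negative partial derivatives at $y^0$ occurs if and only if it is semialgebraic near $y^0$.*
2. *For $M=2$, a $C^1$ function $\varphi$ occurs if and only if $\varphi'(y^0)<0$ and, near $y^0$, it is semialgebraic and $\varphi(y)+Ly^2$ is convex for some $L$.*

For example, at the origin $-y+|y|^{3/2}$ occurs, and so does $-y+cy^2$ for every real $c$. The function $-y-|y|^{3/2}$ does not.

**Theorem 7 (Complexity).** *Fix $M=2$ and distinct rational $\gamma_1,\gamma_2$. The input is a rational ergodic MOMDP.*

1. *Deciding whether its PSF is nonempty is $\exists\mathbb R$-complete.*
2. *For any fixed positive rational $p$, computing an $\epsilon$-WC-stationary policy, with $\mathbf J_{\rm ub}$ and $\epsilon$ given in binary, is CLS-complete.*

Here $\exists\mathbb R$ is the class of problems reducible to real polynomial feasibility, and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ captures gradient descent [21]. Even with a known model, one WC exploration therefore cannot run in time polynomial in the model size and $\log(1/\epsilon)$, unless every CLS problem is solvable in polynomial time.

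## V. Conclusion

We characterized the softmax PSFs of nondegenerate finite MOMDPs with two discount values, and the smooth germs of Pareto fronts with positive normal under pairwise distinct discount factors. A general method for exploring the PSF cannot rely on convexity, connectedness, or one stationary value per multiplier.

Three questions remain. With three or more discount values, we have not characterized PSFs whose multipliers concentrate on different pairs of classes at different points. Theorem 6 is local and does not describe corners. Finally, our realizations may need many states and large rewards, and we have not determined which fronts are possible when these are bounded.

## Appendix

### A. Proof of Lemma 3

Let $g_1>\dots>g_r$ be the distinct discount factors, with circuits $(A_h,b_h)$, and put $g_0=1$. Replacing coordinates of $u$ by their negatives, assume $b_h>0$.

The initial state $0$ has $k$ actions, chosen with distribution $\xi$. Each state $j\in[n]$ has actions $\pm1$, and we put $z_j=\eta(\pi(1|j)-\pi(-1|j))$. A jump to $j\in\{0,\dots,n\}$ with *delay* $\tau$ passes through $\tau-1$ states with one action and zero reward. The *$g$-weight* of the jumps to $j$ is $\sum_\tau\Pr(j,\tau)g^\tau$. Set

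$$\nu_j=\frac1{2nR^2}\ \ (j\in[n]),\qquad\nu_0=1-\frac1{2R^2},\qquad\bar g_h=\frac1{r+1}\sum_{\tau=1}^{r+1}g_h^\tau.$$

**Step 1) Jumps from $l\in[n]$.** Under action $a$, jump to $j$ with delay $\tau\in[r+1]$ with probability $\nu_j/(r+1)+a\,\epsilon_{jl\tau}$, where

$$\sum_\tau\epsilon_{jl\tau}=0,\qquad\sum_\tau g_h^\tau\epsilon_{jl\tau}=\eta\Big((A_h)_{jl}-\bar g_h\nu_j\sum_{j'=1}^n(A_h)_{j'l}\Big)\quad(h\in[r]).$$

We use the convention $(A_h)_{0l}=0$. This is an invertible Vandermonde system, so $|\epsilon_{jl\tau}|=O_\gamma(\eta R(1+n\nu_j))$. Since $(1+n\nu_j)/\nu_j\le3nR^2$, all probabilities are positive for small $c_\gamma$. They sum to one.

**Step 2) Jumps from $0$.** Put $\beta_0=1$ and $\beta_l=2\beta_{l-1}/(g_{r-l}+g_{r-l+1})$ for $l\in[r]$. For $0\le h\le r$, the sequence $\beta_lg_h^l$ has its unique maximum at $l=r-h$. Hence the matrix

$$E_{hl}=\Big(\frac{\beta_lg_h^l}{\beta_{r-h}g_h^{r-h}}\Big)^N\qquad(0\le h,l\le r)$$

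converges exponentially in $N$ to a permutation matrix. With $H=2nR$, some $N=O_\gamma(\log H)$ ensures $E^{-1}t>0$ for all $t\in[1/H,H]^{r+1}$.

Give delay $1+lN$ the mass $(\beta_l/\beta_r)^N(E^{-1}t)_l/(n+1)$. The resulting $g_h$-weight is $\kappa_ht_h$, where $\kappa_h>0$ does not depend on $t$ and $\kappa_0=1/(n+1)$.

For each action, viewed as a vertex $\xi$ of $\Delta_k$, and each target $j$, use these masses with $t_0=1$ and

$$t_h=\begin{cases}b_{h,j}(\xi)-\bar g_h\nu_j\mathbf 1^\top b_h(\xi),&j\in[n],\\2nR-\bar g_h\nu_0\mathbf 1^\top b_h(\xi),&j=0.\end{cases}$$

These numbers lie in $[1/H,H]$, and the total mass over all targets is one. Every listed jump has positive probability under every action, and state $0$ has a self-loop. The MOMDP is therefore ergodic.

**Step 3) Values.** Fix a class and drop $h$. Let $d_0$ and $d\in\mathbb R^n$ be its discounted visitations of states $0$ and $1,\dots,n$. Put $e=d-A(z\odot d)$ and $\nu=(\nu_1,\dots,\nu_n)^\top$. The flow equations are

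$$e=\kappa d_0(b-\bar g\nu\mathbf 1^\top b)+\bar g\nu\mathbf 1^\top e,$$

$$d_0=1+\kappa d_0(2nR-\bar g\nu_0\mathbf 1^\top b)+\bar g\nu_0\mathbf 1^\top e.$$

Since $I-\bar g\nu\mathbf 1^\top$ is invertible, the first gives $e=\kappa d_0b(\xi)$. The second then gives $d_0=1+2nR\kappa d_0$, so $d_0$ does not depend on the policy. As $\eta nR<1$, the circuit has a unique solution $u$, and $d=\kappa d_0u$.

For $F^i=c_0(\xi)+c^\top(z\odot u)$, give the action $\xi$ at state $0$ reward $c_0(\xi)/d_0$. Give action $a$ at state $j$ reward $a\eta c_j/(\kappa d_0)$. Then $J^i=F^i$. For fixed rational $\gamma$ and rational data, every step takes polynomial time. ∎

### B. Proof of Theorem 4

The implication $3\Rightarrow1$ is immediate.

For $1\Rightarrow2$, the map $\mathbf J$ is bounded and rational, so $\mathcal F$ is bounded and semialgebraic. Choose semialgebraically a policy $\pi(y)$ with value $y$ and a multiplier in $\Lambda$. Partition $\mathcal F$ into submanifolds on which $\pi(\cdot)$ is $C^1$. Differentiating $\mathbf J(\pi(y))=y$ shows that the multiplier annihilates every tangent vector.

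We now prove $2\Rightarrow3$.

**Step 1) A regular model of $\mathcal F$.** Let $\mathcal F_j$ be the given submanifolds. Each is locally closed. Thus

$$f_j(y)=\min\{1,\operatorname{dist}(y,\overline{\mathcal F_j}\setminus\mathcal F_j)\}$$

is continuous and semialgebraic on $\overline{\mathcal F_j}$, and positive exactly on $\mathcal F_j$. Apply Lemma 2(1) to $\bigcup_j\{(y,f_j(y),j):y\in\overline{\mathcal F_j}\}$ and rescale.

We obtain the zero set $V\subseteq[-1,1]^n$ of a regular quadratic system and a map $y(v)=D(v_1,\dots,v_M)$, with a scalar $D>0$, such that $v_{M+1}\ge0$ on $V$ and

$$\mathcal F=y(V^+),\qquad V^+=\{v\in V:v_{M+1}>0\}.$$

Each $v\in V^+$ has a neighborhood in $V$ that maps into a single $\mathcal F_j$. Hence $v$ is a critical point of $\lambda^\top y|_V$ for some $\lambda=\lambda(v)\in\Lambda$.

**Step 2) Equations in a small cube.** Let $\eta<1$ be a number fixed in Step 3, and put $\varepsilon=\eta/4$. Introduce variables $x=(a_{jl},b_{jl},c_{jl})_{j,l\in[n]}$ and $o_i,o_i'$ for $i\in[M+1]$. Impose

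$$G_{jl}(x):=(1+a_{jl})(1+b_{jl})-(1+c_{jl})=0,\qquad o_i-o_i'=0,$$

together with the following affine equations:

- $a_{jl}=a_{jj}$ and $b_{jl}=a_{ll}$;
- the equations of $V$, with $v_j$ replaced by $a_{jj}/\varepsilon$ and $v_jv_l$ by $(c_{jl}-a_{jl}-b_{jl})/\varepsilon^2$;
- $o_i'=a_{ii}$ for $i\le M$, and $o'_{M+1}=\eta-a_{M+1,M+1}$.

Write the affine equations as $\ell_q(x,o')=0$, scaled so that all coefficients have magnitude at most one. Their number does not depend on $\eta$.

Solutions correspond bijectively to points $v\in V$. The coordinates of $x$ have magnitude at most $3\varepsilon$, and $o_{M+1}=\eta-\varepsilon v_{M+1}$. So a solution lies in the open cube of radius $\eta$ exactly when $v\in V^+$.

The system is regular, because its equations express the other coordinates triangularly in terms of $v$ and then impose those of $V$. Its Jacobian has locally constant rank on the compact solution set, so the pseudoinverse is bounded there. Consequently, for every $v\in V^+$ there are multipliers $\alpha,\beta,\zeta$, *bounded independently of $v$*, such that

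$$\nabla\Big[\frac D\varepsilon\sum_{i\le M}\lambda_i(v)o_i+\sum\alpha_{jl}G_{jl}+\sum\beta_i(o_i-o_i')+\sum\zeta_q\ell_q\Big]=0\tag{1}$$

at the corresponding solution. The multipliers and $\lambda(v)$ are held fixed in this gradient.

**Step 3) The objectives.** Let $\delta>0$ bound $\lambda(I_1)$ and $\lambda(I_2)$ from below on $\Lambda$. Let $(\sigma_1,\sigma_2)$ be the linear function of $\xi\in\Delta_3$ with vertex values $(\delta/2,\delta/2)$, $(4/\delta,\delta/2)$ and $(\delta/2,4/\delta)$. The image of the interior of $\Delta_3$ contains $[\delta,1/\delta]^2$.

Add a copy $x'$ of $x$ and variables $w_{jl},\mu_t,\nu_q,\omega_i$, where $t$ indexes the coordinates of $x$. Let $\chi_t=1$ on the $a$- and $b$-coordinates, and $\chi_t=-1$ on the $c$-coordinates. For $i\in[M+1]$, put $h(i)=2$ if $i\in I_1$ and $h(i)=1$ otherwise. Define

$$\rho_{hi}=\begin{cases}\sigma_h(1+\omega_i),&h=h(i),\\-1,&h\ne h(i),\end{cases}$$

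$$\Phi_1=\sum_{j,l}\big[(1+w_{jl})G_{jl}(x)-G_{jl}(x')\big]+\sum_i\rho_{1i}(o_i-o_i'),$$

$$\Phi_2=-\sigma_2\sum_t(\chi_t+\mu_t)(x_t-x_t')+\sum_q\nu_q\ell_q(x,o')+\sum_i\rho_{2i}(o_i-o_i').$$

For $K>0$, the objectives are

$$J^i=\frac D\varepsilon o_i+K\Phi_h\quad(i\in I_h,\ h=1,2),\qquad J^i=\frac D\varepsilon o_i\quad(i\notin I_1\cup I_2).$$

We build the circuits by (R1).

- For class $I_1$, add $w_{jl}$ with input $1$. Add $a_{jl},c_{jl}$ with input $1+w_{jl}$, and $b_{jl}$ with input $(1+w_{jl})(1+a_{jl})$. Treat $x'$ likewise, omitting $w$.
- For class $I_2$, add $\mu_t$ with input $\sigma_2$ and $\nu_q$ with input $1$. Then add each $x_t$ and $x_t'$ with its coefficient in $\Phi_2$ as input.
- In each class $I_h$, add the $\omega_i$ having $h(i)=h$ with input $\sigma_h$. Then add each $o_i$ and $o_i'$ with its coefficient in $\Phi_h$ as input. For $i\in I_h$ the input of $o_i$ is $-1$, so $o_i$ is itself a signal.
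- In every other class, all inputs are $1$.

At the origin, every input equals $\pm1$, $\pm\sigma_1$ or $\pm\sigma_2$. All circuits are $(4/\delta)$-bounded, and their size does not depend on $\eta$ or $K$. We can therefore fix $\eta$ so that Lemma 3 applies for every $K$.

**Step 4) $\mathrm{PSF}\subseteq\mathcal F$.** Consider a stationary policy with any multiplier $\lambda\in\Delta_M$, and write $\bar\lambda_h=\lambda(I_h)$. The derivative in a $c$-coordinate $x_t'$ gives

$$\bar\lambda_1=\bar\lambda_2\,\sigma_2(1-\mu_t).$$

So $\bar\lambda_1,\bar\lambda_2$ are both zero or both positive. If both were zero, the derivatives in $o$ would give $\lambda=0$. Hence both are positive.

The derivatives in $w,\mu,\nu,\omega$ now force $x'=x$ and every equation of Step 2. Thus $\Phi_1=\Phi_2=0$ and $\mathbf J=y(v)$ for some $v\in V$. The policy is interior, so $v\in V^+$ and $\mathbf J\in\mathcal F$.

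**Step 5) $\mathcal F\subseteq\mathrm{PSF}_\Lambda$.** Take $v\in V^+$, its solution of Step 2, and $\lambda=\lambda(v)$. Set $x'=x$ and

$$\sigma_1=\frac{\bar\lambda_2}{\bar\lambda_1},\quad\sigma_2=\frac{\bar\lambda_1}{\bar\lambda_2},\quad w=\frac\alpha{K\bar\lambda_1},\quad\nu=\frac\zeta{K\bar\lambda_2},\quad\omega_i=\frac{\beta_i}{K\bar\lambda_{3-h(i)}}.$$

On each triple $(a,b,c)$ set $\mu=(b,a,0)$, so that $\chi+\mu=\nabla\sum G_{jl}(x)$. The multipliers in (1) are uniformly bounded, so one large $K$ makes all these policies interior.

The derivatives of $\lambda^\top\mathbf J$ in $\xi,w,\mu,\nu,\omega$ vanish because the equations hold. The derivative in $x'$ vanishes by the choice of $\mu$ and $\sigma_2$. Finally, $\sum_h\bar\lambda_h\rho_{hi}=\bar\lambda_{3-h(i)}\omega_i$, so the gradient in $(x,o,o')$ is exactly (1). The policy is stationary with multiplier $\lambda$ and value $y(v)$. ∎

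### C. Proof of Corollary 5

The MOMDP above is nondegenerate, since Step 4 excludes multipliers supported on one class. For necessity, it suffices to bound all multipliers of a nondegenerate MOMDP away from the two class faces of $\Delta_M$.

Delete unreachable states, and let $S$ states remain. Chronological loop erasure decomposes each path uniquely into a self-avoiding path and, at each of its vertices, a closed walk avoiding the earlier vertices. The total $g$-discounted weight of those closed walks lies in $[1,(1-g)^{-1}]$. Hence

$$g^SB^\pi(s)\le d_g^\pi(s)\le(1-g)^{-S}B^\pi(s),$$

where $B^\pi(s)$ is the total undiscounted weight of self-avoiding paths from the initial distribution to $s$. The visitation ratios of the two classes are therefore bounded uniformly over $s$ and $\pi\in\Pi^\circ$.

At a stationary policy, put $A_h=\sum_{i\in I_h}\lambda_i\mathrm{Adv}^i_\pi$, and let $d_h$ be the visitation of class $I_h$. Lemma 1 gives $d_1(s)A_1(s,a)+d_2(s)A_2(s,a)=0$. Thus $\max|A_1|=O(\lambda(I_2))$.

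By Lemma 1 again, $\sum_{i\in I_1}\lambda_iJ^i$ has oscillation $O(\lambda(I_2))$ on $\Pi$. By nondegeneracy and compactness, this oscillation is at least a positive constant times $\lambda(I_1)$. So $\lambda(I_1)=O(\lambda(I_2))$, and symmetrically. Theorem 4 now applies. ∎

### D. Proof of Theorem 6

Call a function *elementary* if it has the form

$$E(m)=Q(m)+4\sum_jc_j(1+m_j)^{3/2},\qquad c_j\ge0,\quad\deg Q\le2.$$

A germ $P(m)$ at $0$ is a *marginal* of $F(m,n)$ if $F(m,n)\ge P(m)$ near the origin, with equality along a continuous map $n(m)$ satisfying $n(0)=0$. Call $P$ *representable* if it is a marginal of an elementary function. Sums, nonnegative multiples and marginals of representable germs are representable.

**Lemma 8.** *Every smooth semialgebraic germ is representable. So is every semialgebraic germ in one variable with Lipschitz derivative.*

*Proof.* For a linear form $\ell=\ell(m)$ and a new variable $n$, put

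$$\begin{aligned}\Gamma(\ell,n)&=4(1+n)^{3/2}-6(1+n)(1+\ell)+2(1+\ell)^3\\&=2\big(\sqrt{1+n}-1-\ell\big)^2\big(2\sqrt{1+n}+1+\ell\big).\end{aligned}$$

Near the origin, $\Gamma\ge(n-2\ell-\ell^2)^2$, and $\Gamma=0$ when $n=2\ell+\ell^2$. Thus $-2(1+\ell)^3$ is representable, and so is $-\ell^3$. Every cubic form is a sum of cubes of linear forms, so every cubic polynomial is representable. It follows that $\Gamma$ itself is representable as a function of $(m,n)$.

Write any quadratic $q$ with $q(0)=0$ as $\ell_0+\sum_ja_j\ell_j^2$, with linear forms $\ell_j$. The function

$$B_q=\Big(\ell_0+\sum_ja_j(n_j-2\ell_j)\Big)^2+\sum_j\Gamma(\ell_j,n_j)$$

is representable. By Cauchy–Schwarz, $B_q\ge q^2/(1+\sum_ja_j^2)$. It vanishes when $q=0$ and $n_j=2\ell_j+\ell_j^2$.

Now let $P$ be smooth and semialgebraic, and take $q(m,v)$ from Lemma 2(2). Define the cubic

$$\mathcal L(m,w)=P(0)+v_1+(\alpha_0+\alpha)^\top q(m,v),\qquad w=(v,\alpha),$$

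with $\alpha_0$ chosen so that $\nabla_v\mathcal L(0)=0$. Its Hessian in $w$ is invertible at $0$, because $\partial_vq(0)$ is. It therefore has a smooth family of critical points $w(m)$, with $w(0)=0$ and critical value $P(m)$. Near the origin, for some $C,c>0$,

$$\mathcal L\ge P(m)-C\|w-w(m)\|^2,\qquad\|\nabla_w\mathcal L\|\ge c\|w-w(m)\|.$$

Each $\partial_{w_j}\mathcal L$ is a quadratic vanishing at $0$. For large $K$, the germ $P$ is thus a marginal of $\mathcal L+K\sum_jB_{\partial_{w_j}\mathcal L}$. This is the device of [16].

For the last assertion, write $P$ as a quadratic minus a convex $C^1$ function $\psi$ with $\psi(0)=\psi'(0)=0$. By Lemma 2(3), for a suitable $k$ the function

$$-\psi(u^{2k})-\psi'(u^{2k})(m-u^{2k})$$

is smooth and semialgebraic in $(m,u)$. By convexity, $-\psi(\max\{m,0\})$ is a marginal of it, with equality at $u=\max\{m,0\}^{1/(2k)}$. Treat negative $m$ symmetrically and add. ∎

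We now prove sufficiency in both parts of Theorem 6. Translating and positively rescaling the rewards, assume $y^0=0$, $\varphi(0)=0$ and $\nabla\varphi(0)=-\mathbf 1$.

**Step 1) Convexification.** Let $\chi(t)=t/(1+\kappa t)$ act coordinatewise. Since $\chi'(0)=1$ and $\chi''(0)=-2\kappa$, for large $\kappa$ the function $\tilde\varphi=\varphi\circ\chi$ is strongly convex on a small closed cube $U$ around $0$. In part 2, this follows from the lower bound on $\varphi''$ off a finite set and the continuity of $\varphi'$. Put

$$h(\lambda)=\min_{T\in U}\big[\lambda^\top T+\tilde\varphi(T)\big],\qquad P(m)=-h\big((1+m_1)^2,\dots,(1+m_{M-1})^2\big).$$

The function $h$ is semialgebraic, has Lipschitz gradient, and satisfies $h(\mathbf 1)=0$. If $\varphi$ is smooth, the inverse function theorem makes $h$ smooth near $\mathbf 1$. By Lemma 8, $P$ is a marginal of an elementary $E=Q+4\sum_jc_j(1+m_j)^{3/2}$. Here the variables $m_j$ with $j\ge M$ are auxiliary.

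**Step 2) Splitting $E$ between two objectives.** Replace each $m_j$ by variables $x_j,x_j'$, and write

$$m=\frac{x+x'}2,\qquad e=x-x',\qquad N_j=(1+x_j)(1+x_j')=(1+m_j)^2-\frac{e_j^2}4.$$

Let $\tilde Q(x,x')$ be the symmetric bi-affine function with $\tilde Q(m,m)=Q(m)$. By symmetry, $\tilde Q(x,x')=Q(m)+O(\|e\|^2)$. With new variables $z_{j1},z_{j2},z_{j3}$, set

$$C_1=\tilde Q(x,x')+\sum_jc_jN_j\sum_{l=1}^3(1+z_{jl})+K\sum_je_j,$$

$$C_2=\sum_j\frac{c_j}{\prod_{l=1}^3(1+z_{jl})}+K\sum_j\Big(\frac1{1+e_j}-1\Big).$$

By the arithmetic-geometric mean inequality, the terms with coefficient $c_j$ total at least $4c_jN_j^{3/4}$. Equality holds when $1+z_{jl}=N_j^{-1/4}$. The terms with coefficient $K$ total $K\sum_je_j^2/(1+e_j)$. Therefore, near the origin,

$$C_1+C_2\ge E(m)+(K/2-K_0)\|e\|^2$$

for a constant $K_0$ independent of $K$. Put $\lambda=(N_1,\dots,N_{M-1})$. Since $h$ is Lipschitz, a large $K$ gives

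$$C_1+C_2\ge-h(\lambda).\tag{2}$$

For every $\lambda$ near $\mathbf 1$, equality is attained with $e=0$, at a point that tends to $0$ as $\lambda\to\mathbf 1$. Moving a constant between $C_1$ and $C_2$, assume both vanish at $0$.

**Step 3) The objectives.** With new variables $t_1,\dots,t_{M-1}$, define

$$T_1=\frac{t_1-C_1}{N_1},\qquad T_i=\frac{t_i}{N_i}\quad(1<i<M),$$

$$J^i=\chi(T_i)\quad(i<M),\qquad J^M=-C_2-\sum_{i<M}t_i.$$

Rules (R1) and (R2) directly give circuits for $J^M$ and for each $T_i$ with $i>1$.

For $T_1$, first form $\sigma=1/(1+x_1)$, so that $\sigma x_1=1-\sigma$ is also a signal. Add $t_1$ and the $x_j$ with $j>1$ with input $\sigma$. Add each $z_{jl}$ with input $\sigma(1+x_j)$.

The function $C_1$ is jointly affine in $x'$. Each $\sigma\,\partial C_1/\partial x_j'$ is now a signal, and it is nonzero at $0$ for large $K$. Add the $x_j'$ with $j>1$ with these inputs. Then $\sigma(t_1-C_1)=f_0+x_1'f_1$ for signals $f_0,f_1$ with $f_0(0)=0\ne f_1(0)$. Rule (R2) produces

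$$T_1=f_1+\frac{f_0-f_1}{1+x_1'}.$$

Rule (R3) then gives each $\chi(T_i)$. Every objective is its own class, so Lemma 3 realizes $\mathbf J$ on an arbitrarily small cube.

**Step 4) The front.** On a small enough cube, (2) gives

$$J^M=-(C_1+C_2)-\lambda^\top T\le h(\lambda)-\lambda^\top T\le\tilde\varphi(T)=\varphi(J^1,\dots,J^{M-1}).$$

Conversely, given $T$ near $0$, take $\lambda=-\nabla\tilde\varphi(T)$, attain equality in (2), and choose the $t_i$ to produce $T$. All variables tend to $0$ with $T$, and both inequalities become equalities.

So all attainable values lie on or below the graph, and every graph point near $0$ is attained. Since $\varphi$ is strictly decreasing in each variable near $0$, the PF coincides with the graph there.

**Necessity.** The PF is first-order definable, hence semialgebraic. This completes part 1.

Let $M=2$, and suppose that a $C^1$ function $\varphi$ occurs. It is strictly decreasing, and attainable points with first coordinate near $y^0$ lie on or below its graph. A policy attaining $(y^0,\varphi(y^0))$ does not maximize $J^2$. By Lemma 1 and ergodicity, some feasible direction has derivative $(a,b)$ with $b>0$. Then $b\le\varphi'(y^0)a$, so $\varphi'(y^0)\ne0$.

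Off a finite set, $\varphi$ is $C^2$ and its graph is locally attained by policies in the relative interior of a single face of $\Pi$. On such a face, $J^1$ is nonconstant. Its gradient along the face cannot vanish anywhere on the closed face. Otherwise, ergodicity and Lemma 1 would make all advantages on that face zero, and $J^1$ constant. There are finitely many faces, so these gradients have norm at least some $c>0$.

Move such a policy along this gradient in both directions. Its value traces a graph that touches $\varphi$ from below. The second derivative of that graph at the touching point is bounded in terms of $c$ and the $C^2$ norm of $\mathbf J$ on $\Pi$. Hence $\varphi''\ge-2L$ off a finite set, for some $L$. Since $\varphi$ is $C^1$, the function $\varphi+Ly^2$ is convex. ∎

### E. Proof of Theorem 7

**Part 1.** Positivity of $\pi$, the Bellman and flow equations, and stationarity form a polynomial system of polynomial size. This gives membership.

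Deciding whether rational quadratics have a common zero in the unit ball is $\exists\mathbb R$-complete [22]. After adding a slack variable and a sphere equation, all real zeros lie in $[-1,1]^n$. Apply Steps 2 and 3 of Appendix B with $\delta=1/2$, omitting $o,o',\omega$ and setting $J^h=\Phi_h$. This takes polynomial time.

By Step 4, a stationary policy yields a common zero. Conversely, a common zero yields a stationary policy by Step 5, with $\lambda=(1/2,1/2)$ and $w=\nu=0$. Regularity is not needed here.

**Part 2, membership.** Take $\epsilon\le1/2$ and a rational $B\ge2+\max_{i,\pi}|f_i(\pi)|$. On $\Pi\times[-B,B]$, let

$$\Psi(\pi,\rho)=\rho+\frac1{2\epsilon}\sum_i(f_i(\pi)-\rho)_+^2.$$

The function and its gradient are computable in polynomial time, with Lipschitz constants of polynomial bit length. Consider finding a point at which the derivative toward every feasible point is at least $-\epsilon$. This problem lies in $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$, by the projected gradient map with potential $\Psi$ [21].

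At such a point, put $\lambda_i=(f_i-\rho)_+/\epsilon$. Moving $\rho$ by one shows first that $|\rho|<B-1$, and then that $|1-\sum_i\lambda_i|\le\epsilon$. So $\rho\ge\max_if_i-2\epsilon$, and $\lambda_i>0$ only if $f_i>\rho$. Averaging the linearizations with the normalized $\lambda$ shows that $\pi$ is $4\epsilon$-WC-stationary.

**Part 2, hardness.** Computing a KKT point of a quadratic over a box is CLS-hard, also with accuracy given in binary [23]. It suffices to find a point whose derivatives toward all feasible points are at least $-\epsilon'$, for inverse-exponential $\epsilon'$. Indeed, rounding coordinates within $\sqrt{\epsilon'}$ of a bound then gives an approximate KKT point.

Fix $\eta$ as in Lemma 3 for $2n+1$ variables and $R=2n$. Rescale the quadratic to $q(m)=m^\top Qm+c^\top m$ on $[-\eta,\eta]^n$, with $Q$ symmetric and all entries of $Q,c$ of magnitude at most one. With $m=(x+x')/2$ and $e=x-x'$, put

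$$C_1=x^\top Qx'+c^\top m+n\sum_je_j,\qquad C_2=n\sum_j\Big(\frac1{1+e_j}-1\Big),$$

$$J^1=\frac{Ht-C_1}{p_1},\qquad J^2=\frac{-Ht-C_2}{p_2},\qquad J^i_{\rm ub}=\frac U{p_i}.$$

Here $t$ is one more variable. By (R1) and (R2), the objectives are signals of $2n$-bounded circuits. Choose $H$ so that $H\eta$ exceeds the magnitude of every linearization of $C_1,C_2$ on the cube, and then choose $U$ to give valid upper bounds. Both have polynomial bit length. We have

$$C_1+C_2=q(m)-\tfrac14e^\top Qe+n\sum_j\frac{e_j^2}{1+e_j}.$$

Its derivative toward any point $x=x'=\bar m$ is

$$\nabla q(m)^\top(\bar m-m)+\tfrac12e^\top Qe-n\sum_je_j^2\frac{2+e_j}{(1+e_j)^2}\le\nabla q(m)^\top(\bar m-m),$$

because $\|Q\|\le n$ and $|e_j|\le1/2$.

Choose the target value of $t$ to equalize the linearizations of $f_1$ and $f_2$. Their common value is at most $\max_if_i+\frac12\nabla q(m)^\top(\bar m-m)$. Every $\epsilon$-WC-stationary policy therefore satisfies $\nabla q(m)^\top(\bar m-m)\ge-2\epsilon$ for all $\bar m$ in the box. This completes the reduction. ∎
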